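# The Cascading Implicit Bias of Batch-Normalized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-margin theory for networks with normalization layers constrains the parameters after the last normalization and leaves the earlier ones largely undetermined. We identify the bias on the earlier layers for batch normalization as it is implemented, with a constant $\epsilon>0$ added to the variance. In a ReLU network, every layer diverges along any non-oscillating gradient flow trajectory that separates the data. In tree networks of any depth and on any data, the growth exponent drops by a factor of exactly three from one hidden layer to the one below. Each layer then solves its own asymmetric minimum-norm problem, globally within the limiting activation pattern. For leaky activations and affinely independent inputs, we find the limit in function space. All hidden layers collapse, and the decision boundary becomes a hyperplane normal to the minimum-norm *least-squares* solution. For tree networks with a smooth leaky activation, this holds on every trajectory whose loss falls below $1/n$. For fully connected networks it holds if, in addition, no gain or weight matrix degenerates.

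## 1 Introduction

Kunin et al. (2023) showed that gradient flow on a quasi-homogeneous network maximizes the margin with respect to the norm of the highest-rate parameters only. In a normalized network, these sit after the last normalization. The feature extractor has rate zero and is absent from the objective. Many feature extractors agree on the training set and differ elsewhere, so the theory does not say which classifier is learned.

We show that there is a selection principle for the feature extractor. It comes from the constant $\epsilon$ that batch normalization adds to the variance (Ioffe & Szegedy, 2015), which theory usually sets to zero. For any $\epsilon>0$, the growth of the gains in one layer forces the layer below to grow, at a slower rate. The resulting cascade reaches the input. We prove three results about it.

1. **Every layer diverges** (Theorem 4.1), for any connectivity and any data.
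2. **Every layer minimizes its own norm** (Theorem 4.2). In tree networks the rates are $(\log t)^{1/2},(\log t)^{1/6},(\log t)^{1/18},\dots$, and each layer solves a problem posed by the layer above.
3. **On independent inputs the network becomes a least-squares classifier** (Theorem 5.1). The normal of the limiting decision boundary does not depend on depth, width, initialization or $\epsilon$.

The first two results concern ReLU and leaky ReLU and assume that the trajectory does not oscillate. The third also covers smooth leaky activations, for which non-oscillation is a theorem.

## 2 Background and Related Work

**Maximum-margin bias.** Soudry et al. (2018) treated linear models, and Lyu & Li (2020) and Ji & Telgarsky (2020) treated homogeneous networks. Nacson et al. (2019) and Kunin et al. (2023) allowed several scaling rates. The latter conjectured that minimization passes to a lower rate when the highest-rate parameters are unnecessary. In our cascade all levels are active together, and the rates do not come from a symmetry of the model. Cai et al. (2025) covered near-homogeneous networks and left normalization layers open.

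**Normalization.** The closest dynamical result is due to Cao et al. (2023). With $\epsilon=0$, they proved that batch-normalized linear models and single-filter linear convolutional networks reach a uniform margin. In their setting the weights orthogonal to the data keep their initial values. Our starting identities generalize conservation laws of Du et al. (2018) and Kunin et al. (2021).

**Linear boundaries and collapse.** Frei et al. (2023) obtained a linear decision boundary for two-layer leaky ReLU networks on nearly orthogonal data. Neural Collapse (Papyan et al., 2020) has been derived with weight decay, for global minimizers of deep unconstrained feature models (Súkeník et al., 2023) and for wide trained networks (Jacot et al., 2025). Min et al. (2025) derived it for shallow networks on orthogonally separable data. Theorem 5.1 reaches every hidden layer without regularization or any condition on the angles between inputs.

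**Tame trajectories.** We rely on the recent non-oscillation theorem of Do, Jentzen & Kuckuck (2026), stated in Section 4. It lets us compute in a Hardy field (Rosenlicht, 1983).

## 3 Defining the Class of Batch-Normalized Models

The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$, and both labels occur. The values of a neuron on the training set form a vector in $\mathbb R^n$. On this space we use $\langle a,b\rangle=\frac1n\sum_i a_ib_i$, its norm, and the centering map $\Pi a=a-\langle a,\mathbf 1\rangle\mathbf 1$. Parameters carry the usual Euclidean norm.

The hidden layers are $V_1,\dots,V_K$. The layer $V_0$ consists of the input coordinates, with $h_c=(x_{i,c})_i$. Edges join consecutive layers, the first layer sees all input coordinates, and all of $V_K$ feeds the output. A hidden neuron $v$ has incoming weights $w_v=(w_{vc})_c$, outgoing weights $o_v$, a gain $\gamma_v$ and a shift $\beta_v$. It computes
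$$
z_v=\sum_c w_{vc}\Pi h_c,\quad s_v=\sqrt{\|z_v\|^2+\epsilon},\quad u_v=\frac{z_v}{s_v},\quad a_v=\gamma_vu_v+\beta_v\mathbf 1,\quad h_v=\sigma(a_v).
$$
The output is $f=\sum_{c\in V_K}o_ch_c$ and the loss is $\mathcal L=\frac1n\sum_ie^{-y_if_i}$. A test input is normalized with the training statistics.

**Examples.** A network is *fully connected* if all edges are present. It is a *tree* if each hidden neuron has exactly one outgoing edge. Every network with one hidden layer is a tree. Duplicating neurons turns any network into a tree computing the same function.

**Blocks.** Let $W_k$ collect the weights entering $V_k$, and let $W_{K+1}$ be the output weights. The normalizations cut the parameters into blocks
$$
\theta_0=W_1,\qquad \theta_k=(\gamma_k,\beta_k,W_{k+1})\quad(1\le k\le K),\qquad \rho_k=\|\theta_k\|.
$$
Set $e_1=1$ and $e_k=2$ for $k\ge2$. For a ReLU network and $v\in V_k$, the vector $z_v$ is homogeneous of degree $e_k$ in $\theta_{k-1}$.

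**Gradient dynamics.** Let $\xi_i=y_ie^{-y_if_i}$. Put $\delta_c=o_c\xi$ for $c\in V_K$ and $\delta_c=\sum_vw_{vc}\zeta_v$ in the lower layers. Backpropagation gives the gradient flow as
$$
\begin{gathered}
\alpha_v=\sigma'(a_v)\odot\delta_v,\qquad \dot\beta_v=\langle\alpha_v,\mathbf 1\rangle,\qquad \dot\gamma_v=\langle\alpha_v,u_v\rangle,\\
\eta_v=\alpha_v-\dot\beta_v\mathbf 1-\dot\gamma_vu_v,\qquad \zeta_v=\frac{\gamma_v}{s_v}\eta_v,\qquad \dot w_{vc}=\langle\zeta_v,h_c\rangle,
\end{gathered}\tag{1}
$$
with $\dot o_c=\langle\xi,h_c\rangle$ for $c\in V_K$. The vectors $\eta_v$ and $\zeta_v$ are centered, and so is $\delta_v$ below the last layer.

**Lemma 3.1 (Balance laws).** *Let $\psi(a)=a\sigma'(a)-\sigma(a)$. Every hidden neuron satisfies*
$$
\frac{d}{dt}\|w_v\|^2=\frac{\epsilon}{s_v^2}\,\frac{d}{dt}\gamma_v^2,\tag{2}
$$
$$
\frac12\frac d{dt}\left(\gamma_v^2+\beta_v^2-\|o_v\|^2\right)=\langle\delta_v,\psi(a_v)\rangle.\tag{3}
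$$

*Proof.* We have $w_v\cdot\dot w_v=\langle\zeta_v,z_v\rangle=\gamma_v\dot\gamma_v(1-\|u_v\|^2)$ and $1-\|u_v\|^2=\epsilon/s_v^2$. Also $\gamma_v\dot\gamma_v+\beta_v\dot\beta_v=\langle\alpha_v,a_v\rangle$ and $o_v\cdot\dot o_v=\langle\delta_v,h_v\rangle$. ∎

## 4 The Cascading Minimum-Norm Bias

Fix $\epsilon>0$ and $\lambda\in[0,1)$, and let $\sigma_0(a)=\max(a,\lambda a)$. "Definable" refers to the real exponential field, which is o-minimal (Wilkie, 1996). We assume the following.

- **A1 (Activation).** Either $\sigma=\sigma_0$, or $\sigma$ is a *smooth leaky ReLU*. This means that $\sigma$ is definable and $C^2$, that $0<\lambda\le\sigma'\le1$, and that $\sigma-\sigma_0$, $\psi$ and $\psi'$ are bounded. An example is $\lambda a+(1-\lambda)\log(1+e^a)$.
- **A2 (Gradient Flow).** The curve $\theta(t)$, $t\ge0$, is locally absolutely continuous and satisfies (1) for almost every $t$. Any slopes in $[\lambda,1]$ may be used at the kinks of $\sigma_0$.
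- **A3 (Strong Separability).** $\mathcal L(\theta(t_0))<1/n$ for some $t_0$.
- **A4 (Non-oscillation).** For every definable set, $\theta(t)$ eventually stays inside it or eventually stays outside it.

Do, Jentzen & Kuckuck (2026, Theorem 1.1) prove the following. *If a $C^1$ function on an open set is definable in an o-minimal structure, then the times at which one of its gradient trajectories lies in a given definable set form a finite union of intervals.* The trajectory may be unbounded. Hence **A4 holds automatically for smooth $\sigma$**. It also holds for $\sigma_0$ if the trajectory eventually avoids the kinks.

Asymptotic notation refers to $t\to\infty$, with constants that may depend on the trajectory. When all blocks diverge, A4 gives limits $\bar\theta_k=\lim\theta_k/\rho_k$. For $v\in V_k$ it also gives
$$
\bar z_v=\lim \frac{z_v}{\rho_{k-1}^{e_k}},\qquad \bar a_v=\lim \frac{a_v}{\rho_k},\qquad \bar h_v=\sigma_0(\bar a_v),\qquad \bar f=\lim \frac{f}{\rho_K^2}.
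$$
Write $\bar q=\min_iy_i\bar f_i$, and let $D_k=\{v\in V_k:\bar\gamma_v\ne0\}$ be the *surviving* neurons.

**Theorem 4.1 (Every Layer Diverges).** *Assume A1–A4 and $\sigma=\sigma_0$. Then all $\rho_k\to\infty$, $\bar q>0$, $\rho_K\asymp\sqrt{\log t}$, and*
$$
\rho_k^{1/(e_k+1)}\lesssim\rho_{k-1}\lesssim\rho_k\qquad(1\le k\le K).
$$
*The lower bound is tight if and only if $\bar z_v\neq0$ for some $v\in V_k$.*

We say that the **cube law** holds if there are constants $c_k>0$ with
$$
\rho_k\sim c_k(\log t)^{\frac12\cdot3^{-(K-k)}}\quad(1\le k\le K),\qquad \rho_0\sim c_0\sqrt{\rho_1}.
$$

The limiting problems involve the *ideal network*. It has $\epsilon=0$, activation $\sigma_0$, and $u_v=0$ when $z_v=0$. Primes denote its forward pass at a parameter $\theta'$. The *activation cell* $\mathcal C$ consists of all $\theta'$ such that, for every hidden neuron $v$,

- $\gamma'_v=0$ if $\bar\gamma_v=0$, and
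- for each $i$, either $a'_{v,i}=0$ or $a'_{v,i}\bar a_{v,i}>0$.

**Theorem 4.2 (Cascading Minimization).** *Assume A1–A4, $\sigma=\sigma_0$, and that the network is a tree. Then the cube law holds, and the barred vectors are the forward pass of the ideal network at $\bar\theta$. The point $\bar\theta$ is a global minimizer over $\mathcal C$ of*
$$
\text{minimize }\ \tfrac12\|\theta'_K\|^2\quad\text{subject to}\quad y_if'_i\ge\bar q\quad\forall i.\tag{$P_K$}
$$
*For every $0\le k<K$, it is also a global minimizer over $\mathcal C$ of*
$$
\begin{aligned}
\text{minimize }\quad&\tfrac12\|\theta'_k\|^2\\
\text{subject to }\quad&\frac{z'_v}{\|z'_v\|}=\frac{\bar z_v}{\|\bar z_v\|}\quad\forall v\in D_{k+1},\qquad
\sum_{v\in D_{k+1}}\frac{\bar\gamma_v^2}{\|z'_v\|^2}\le\sum_{v\in D_{k+1}}\frac{\bar\gamma_v^2}{\|\bar z_v\|^2}.
\end{aligned}\tag{$P_k$}
$$

**Significance.** Problem $(P_K)$ is the asymmetric maximum-margin problem of Kunin et al. (2023). Their theorem does not apply here: it assumes that the rate-zero parameters converge, and Theorem 4.1 shows that they diverge.

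The problems $(P_k)$ describe the bias on the rest of the network. Block $k$ must reproduce the normalized features of the next layer at minimum norm, and it may use all earlier blocks free of charge. The top block therefore solves a classification problem, while each lower block solves an interpolation problem. The value of $\epsilon$ appears neither in the exponents nor in the form of these problems.

**Intuition.** A neuron transmits only the fraction $1-\epsilon/s_v^2$ of its squared gain. It wastes about $\epsilon\gamma_v^2/\|z_v\|^2$, and the block below can reduce this waste by growing. With $\|z_v\|\asymp\rho_{k-1}^2$, the waste balances the cost $\rho_{k-1}^2$ when $\rho_{k-1}^6\asymp\epsilon\gamma_v^2$.

**Proof sketch.** The balance laws give Theorem 4.1 (App. B). The obstacle to the cube law is cancellation, which could make $\|z_v\|$ much smaller than $\rho_{k-1}^2$. The usual monotone margin controls only the top block, and the rescaled backward signals need not be bounded. In App. C we test these signals only against vectors that the lower network can realize. The resulting limits exclude cancellation and give a dual certificate for $(P_k)$. Duality on a fixed activation pattern is in the spirit of Pilanci & Ergen (2020).

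## 5 A Mechanism Behind Deep Neural Collapse

We now determine the limit in function space under two further assumptions.

- **A5 (Expressivity).** $\lambda>0$, and $x_1,\dots,x_n$ are affinely independent.
- **A6 (Architecture).** The network is a tree, or it is fully connected and *nondegenerate*. The latter means that for some $\kappa>0$ and all large $t$, every $|\gamma_v|\ge\kappa$ and $W_kW_k^\top\succeq\kappa I$ for $2\le k\le K$.

Affine independence is generic when $d\ge n-1$. The rank condition is of the type used by Nguyen & Hein (2017). Let $\ell(x)=w_{\rm LS}\cdot x+b_{\rm LS}$ be the affine function with $\ell(x_i)=y_i$ for all $i$ and with $\|w_{\rm LS}\|$ minimal.

**Theorem 5.1 (Collapse to Least Squares).** *Under A1–A6 the following hold.*

1. *The cube law holds.*
2. *Every $\bar a_v$ is constant on each class, and every layer has a neuron whose two class values differ.*
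3. *Every row of $\bar W_1$ is a multiple of $w_{\rm LS}$. In the fully connected case, every $\bar W_k$ has rank one.*
4. *There is a strictly increasing piecewise linear function $\Phi$ with $\Phi(-1)<0<\Phi(1)$ such that*
$$
\frac{f(x;\theta(t))}{\log t}\longrightarrow\Phi(\ell(x))\qquad\text{locally uniformly in }x\in\mathbb R^d.
$$

For a tree with a smooth leaky activation, A3 is the only hypothesis on the gradient flow trajectory.

The proof (App. D) has two passes. Going up, we show that each surviving activation is asymptotically an increasing function of its own backward signal. Going down, this monotonicity transfers collapse from each layer to the previous one.

**The role of A6.** Nondegeneracy concerns the unnormalized matrices, so it is compatible with a rank-one limit. The matrices $I+\omega\mathbf 1\mathbf 1^\top$ with $\omega\to\infty$ illustrate this.

Some condition on the architecture is necessary. Take hidden widths $1$ and $3$, and three affinely independent inputs with labels $+,-,+$. Start with the values of the first neuron ordered as $u_1<u_2<u_3$. The second layer can separate the data with a V-shaped function, so we can arrange A3 at time zero. The data then stay separated, so $u_2$ can never meet $u_1$ or $u_3$. The order persists, and conclusion 2 fails.

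## 6 The Cascade can Degrade Robustness and Generalization

**Corollary 6.1.** *Under A1–A6, the limiting classifier is $\operatorname{sign}(\ell(x)-b)$ for some $b\in(-1,1)$. Its decision boundary is within distance $1/\|w_{\rm LS}\|$ of the training set.*

This follows by taking $b=\Phi^{-1}(0)$. It has two consequences.

**Robustness.** Give $(-1,0)$ the label $-1$, and give $(1,0)$ and $(2,\omega)$ the label $+1$, where $\omega>0$. The maximum-margin line has distance $1$ from the data. However, $w_{\rm LS}=(1,-1/\omega)$, so the limiting boundary has distance at most $\omega$, at every depth and width.

**Generalization.** Suppose the two classes are equally likely and have densities invariant under $x\mapsto-x$, as in a Gaussian XOR mixture. If $d\ge n-1$, the inputs are almost surely affinely independent. One of the two limiting open half-spaces misses the origin, so it contains at most half of the class it predicts. The limiting test error is therefore at least $1/4$, however well separated the classes are.

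## 7 Conclusion

A positive $\epsilon$ gives the hidden layers of a batch-normalized network a minimum-norm bias of their own. When $\epsilon=0$, equation (2) freezes every $\|w_v\|$ and there is no cascade. Three limitations remain.

**Kinks.** For $\sigma_0$ we assume A4. We do not prove it for trajectories that keep meeting the kinks.

**Fully connected networks.** We do not prove that nondegeneracy holds from random initialization. On arbitrary data, we obtain only the bounds and the criterion of Theorem 4.1.

**Time scale.** The results are asymptotic. The lower blocks grow like small powers of $\log t$, so with the usual small $\epsilon$ the full cascade lies far beyond practical training times.

## A Asymptotic Tools

Assume A1–A4 throughout the appendices. Relations involving backward signals hold for almost every $t$, and their limits are taken along those times. We have $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere, because a pre-activation has zero derivative at almost every time at which it vanishes. Since $\sigma$ is $1$-Lipschitz,
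$$
\|\Pi h_v\|\le\|\Pi a_v\|\le|\gamma_v|.
$$

Let $\mathcal H$ be the set of germs at infinity of the functions $t\mapsto\phi(\theta(t))$ with $\phi$ definable.

**Lemma A.1.** *The set $\mathcal H$ is closed under differentiation. Each germ in $\mathcal H$ is eventually monotone, so a bounded germ has an integrable derivative. If $\phi,g\in\mathcal H$ and $|g|\to\infty$, then*
$$
\lim\dot\phi/\dot g=\lim\phi/g\quad\text{in }[-\infty,\infty].\tag{4}
$$

*Proof.* Partition parameter space into finitely many definable $C^2$ cells on which $\phi$ and $\mathcal L$ are $C^2$ and all pre-activations have constant sign (van den Dries, 1998, Ch. 7). By A4 the trajectory eventually stays in one cell $M$, so $\dot\theta$ is tangent to $M$ almost everywhere.

A pre-activation that vanishes on $M$ has zero derivative along $M$. The slopes chosen at kinks therefore do not affect the tangential part of (1), and $\dot\theta=-\nabla(\mathcal L|_M)(\theta)$. This is a continuous definable function of $\theta$, which proves closure under differentiation.

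By A4 every germ eventually has constant sign. Applying this to derivatives gives monotonicity. The germ $\dot\phi/\dot g$ thus has a limit, and (4) is L'Hôpital's rule. ∎

In particular, $\dot\theta_k/\dot\rho_k\to\bar\theta_k$ when $\rho_k\to\infty$. Also, the ratio of two positive germs of the same order converges to a positive constant.

**Lemma A.2 (Gains).** *Every hidden neuron satisfies*
$$
\|w_v\|\lesssim1+|\gamma_v|,\qquad |\gamma_v|\lesssim s_v(1+\|w_v\|).\tag{5}
$$
*If $r\in\mathcal H$ tends to $\infty$, $e\ge1$, $w_v/r\to w^*$ and $z_v/r^e\to z^*$, then*
$$
\frac{\gamma_v^2}{r^{2e+2}}\longrightarrow\frac{\|z^*\|^2\|w^*\|^2}{(e+1)\epsilon}.\tag{6}
$$

*Proof.* After some time $t_1$, the functions $\|w_v\|$, $\gamma_v^2$ and $s_v$ are monotone. Since $s_v\ge\sqrt\epsilon$, we have $s_v(t')\lesssim s_v(t)$ for $t_1\le t'\le t$. Integrating (2) gives (5). By (2),
$$
\frac{\frac d{dt}\gamma_v^2}{\frac d{dt}r^{2e+2}}=\frac{s_v^2}{(e+1)\epsilon\, r^{2e}}\cdot\frac{\frac d{dt}\|w_v\|^2}{\frac d{dt}r^2},
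$$
and (4) gives (6). ∎

Write $q=\min_iy_if_i$ and $F=\log\frac1{n\mathcal L}$. Then $F\le q\le F+\log n$, and $F\ge F(t_0)>0$ after $t_0$. Since both labels occur, $\|\Pi f\|\gtrsim q$. Note also that $\|\xi\|\asymp\mathcal L$.

**Lemma A.3 (Top block).** *Suppose $\mathcal L\lesssim\dot\rho_K/\rho_K$. Then $q\asymp\rho_K^2\sim c\log t$ for some $c>0$, and $\|\gamma_K\|\asymp\rho_K$. The limit $\bar\xi=\lim\xi\rho_K/\dot\rho_K$ exists and is nonzero. It satisfies $y_i\bar\xi_i\ge0$, with equality whenever $y_i\bar f_i>\bar q$.*

*Proof.* Write $\rho=\rho_K$. If $\rho$ were bounded, $\mathcal L$ would be bounded below, and the hypothesis would force $\rho\to\infty$. So $\rho\to\infty$.

By (3) and the boundedness of $\psi$,
$$
\rho\dot\rho=2\langle\xi,f\rangle+O(\mathcal L\rho)=2\mathcal L\,\bigl(q+O(\rho)\bigr).
$$
Here we used $\mathcal Lq\le\langle\xi,f\rangle\le\mathcal L(q+n)$, which follows from $xe^{-x}\le1$. The hypothesis gives $q\gtrsim\rho^2$. On the other hand, $q\lesssim\|\Pi f\|\le\rho\|\gamma_K\|$. Hence $q\asymp\rho^2$, $\|\gamma_K\|\asymp\rho$ and $\dot\rho/\rho\asymp\mathcal L$.

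By (4), $\dot F\asymp\rho\dot\rho\asymp Fe^{-F}$. Thus $t\asymp e^F/F$ and $F\sim\log t$. The ratio $F/\rho^2$ converges, which gives the rate.

The vector $\xi\rho/\dot\rho$ has norm of order one and entries in $\mathcal H$, so it converges. If $y_i\bar f_i>\bar q$, then $\xi_i/\mathcal L\to0$. ∎

Finally, let $E=\operatorname{span}\{x_i-x_j\}$. For $v\in V_1$ the vector $\zeta_v$ is centered, so
$$
\dot w_v=\tfrac1n\textstyle\sum_i\zeta_{v,i}x_i\in E.\tag{7}
$$
Any limit of $w_v/r$ with $r\to\infty$ therefore lies in $E$. The linear map $w_v\mapsto z_v$ has kernel $E^\perp$, so it is injective on $E$.

## B Proof of Theorem 4.1

Here $\psi=0$. We first use the monotone margin argument of Lyu & Li (2020). After $t_0$,
$$
\rho_K\dot\rho_K=2\langle\xi,f\rangle\ge2\mathcal LF,\qquad \dot F\ge\dot\rho_K^2/\mathcal L\ge2F\dot\rho_K/\rho_K.
$$
So $F/\rho_K^2$ is nondecreasing, and the first inequality gives $\mathcal L\lesssim\dot\rho_K/\rho_K$. Lemma A.3 applies.

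By (3), $\|o_v\|^2=\gamma_v^2+\beta_v^2+O(1)$. Below the last layer we also have $|\beta_v|\lesssim1+|\gamma_v|$. Otherwise $|\beta_v|/(1+|\gamma_v|)\to\infty$, and eventually all entries of $a_v$ have the same strict sign. Then $\alpha_v$ is a multiple of the centered vector $\delta_v$, so $\dot\beta_v=0$, a contradiction.

These facts and Lemma A.3 give, for $1\le k\le K$,
$$
1+\rho_k\asymp1+\|\gamma_k\|,\qquad 1+\rho_{k-1}\asymp1+\|W_k\|.
$$
Since $s_v\lesssim(1+\rho_{k-1})^{e_k}$ for $v\in V_k$, (5) yields
$$
1+\rho_{k-1}\lesssim1+\rho_k\lesssim(1+\rho_{k-1})^{e_k+1}.
$$
Divergence therefore passes from $\rho_K$ to every block. The tightness criterion follows from (6) with $r=\rho_{k-1}$, because $\bar z_v\ne0$ implies $\bar w_v\ne0$. ∎

## C Proof of Theorem 4.2

**The induction.** We prove the following for $k=1,\dots,K$ and every $v\in V_k$.

- **(i)** If $\bar w_v\ne0$, then $\bar z_v\ne0$.
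- **(ii)** $\langle\zeta_v,z'_v\rangle=O(\dot\rho_{k-1})$ for every fixed $\theta'$ that meets the conditions of $\mathcal C$ in the layers below $k$.

For $k=1$, (i) follows from (7), and (ii) follows from $\langle\zeta_v,z_v'\rangle=\dot w_v\cdot w_v'$.

Suppose both hold through layer $k$. Theorem 4.1 and (6) give a constant $C_k>0$ such that
$$
\rho_k\asymp\rho_{k-1}^{e_k+1},\qquad \bar\gamma_c^2=C_k\|\bar z_c\|^2\|\bar w_c\|^2\quad(c\in V_k).\tag{8}
$$
So $\bar\gamma_c$, $\bar z_c$ and $\bar w_c$ vanish together, and $u_c\to\bar z_c/\|\bar z_c\|$ for $c\in D_k$. The barred vectors through layer $k$ are therefore the ideal forward pass at $\bar\theta$. In particular, $\bar\theta$ meets the conditions of $\mathcal C$ in these layers. By (3), $|\bar o_c|=\|\bar a_c\|$.

Let $\theta'$ meet the conditions of $\mathcal C$ through layer $k$, and let $c\in V_k$. If $c\notin D_k$, then $a'_c$ is constant and $\langle\eta_c,a'_c\rangle=0$. If $c\in D_k$, then $\langle\eta_c,a'_c\rangle$ is a fixed multiple of
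$$
\frac{s_c}{\gamma_c}\langle\zeta_c,z'_c\rangle=O(\dot\rho_{k-1}/\rho_{k-1})=o(\dot\rho_k).
$$
In both cases, (1) and (4) give
$$
\langle\alpha_c,a'_c\rangle/\dot\rho_k\longrightarrow\langle\bar a_c,a'_c\rangle.\tag{9}
$$

Let $v$ be the unique neuron fed by $c$. If $k=K$, let $v$ be the output, with $\zeta_v=\xi$, $z'_v=f'$ and $w_v=W_{K+1}$. The sign condition gives $\sigma'(a_c)\odot a'_c=h'_c$ for large $t$. Since $\delta_c=o_c\zeta_v$, it follows that
$$
\langle\alpha_c,a'_c\rangle=o_c\langle\zeta_v,h'_c\rangle.
$$
If $\bar o_c=0$, then $\bar a_c=0$ and so $h'_c=0$. Using (9) for the other inputs of $v$, we obtain
$$
\frac{\rho_k}{\dot\rho_k}\langle\zeta_v,z'_v\rangle\longrightarrow J_v(\theta'):=\sum_{c\to v,\ \bar o_c\ne0}\frac{o'_c}{\bar o_c}\langle\bar a_c,a'_c\rangle.\tag{10}
$$
For $k<K$ this proves (ii) in layer $k+1$. Moreover,
$$
J_v(\bar\theta)=\sum_{c\to v}\|\bar a_c\|^2=\|\bar w_v\|^2.
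$$
If $\bar z_v=0$, the left side of (10) vanishes at $\theta'=\bar\theta$, so $\bar w_v=0$. This proves (i) and completes the induction. The cube law follows from (8) and Lemma A.3.

**Optimality.** Let $\theta'\in\mathcal C$ and $1\le k\le K$. Sum over the neurons $v$ fed by $V_k$. By Cauchy–Schwarz and $\|a'_c\|^2\le\gamma_c'^2+\beta_c'^2$,
$$
\sum_vJ_v(\theta')\le\sum_{c\in V_k}|o'_c|\,\|a'_c\|\le\tfrac12\|\theta'_k\|^2,\qquad \sum_vJ_v(\bar\theta)=\tfrac12\|\bar\theta_k\|^2.\tag{11}
$$

For $k=K$, (10) says that $J_v(\theta')=\langle\bar\xi,f'\rangle$. If $\theta'$ is feasible for $(P_K)$, Lemma A.3 gives $\langle\bar\xi,f'\rangle\ge\langle\bar\xi,\bar f\rangle$. Then (11) gives $\|\theta'_K\|\ge\|\bar\theta_K\|$.

Now let $k<K$ and let $\theta'$ be feasible for $(P_k)$. Write $z'_v=t_v\bar z_v$ with $t_v>0$ for $v\in D_{k+1}$. By (8), the second constraint reads $\sum\|\bar w_v\|^2t_v^{-2}\le\sum\|\bar w_v\|^2$. Since $t^{-2}\ge3-2t$ for $t>0$,
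$$
\sum_{v\in D_{k+1}}t_v\|\bar w_v\|^2\ge\sum_{v\in D_{k+1}}\|\bar w_v\|^2.\tag{12}
$$

If $k\ge1$, the left side of (10) is linear in $z'_v$, so $J_v(\theta')=t_v\|\bar w_v\|^2$ for $v\in D_{k+1}$. For the other $v$, the sum defining $J_v$ is empty. Thus (11) and (12) give $\|\theta'_k\|\ge\|\bar\theta_k\|$.

If $k=0$, then $\bar w_v\in E$ and $w'_v-t_v\bar w_v\in E^\perp$. Hence
$$
\|w'_v\|^2\ge t_v^2\|\bar w_v\|^2\ge(2t_v-1)\|\bar w_v\|^2,
$$
and (12) again gives the claim. ∎

## D Proof of Theorem 5.1

Each $\delta_v$ is centered or is a multiple of $\xi$, so it has a nonnegative entry and a nonpositive entry. The same holds for $\alpha_v$, and hence $\|\alpha_v\|\lesssim\|\Pi\alpha_v\|$. Since $\sigma'\ge\lambda>0$,
$$
|\dot\beta_v|+\|\delta_v\|\lesssim|\dot\gamma_v|+\|\eta_v\|.\tag{13}
$$
By (7) and affine independence,
$$
\|\zeta_v\|\lesssim\|\dot w_v\|\qquad(v\in V_1).\tag{14}
$$

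A *group* $G$ is a single neuron in the tree case and a whole layer in the fully connected case. A subscript $G$ stacks the quantities of its neurons, and $W_G$ is its incoming weight matrix. Above the first layer, the inputs of $G$ form a union $Q$ of groups that feed only $G$. The columns of $W_G$ are then the vectors $o_c$ for $c\in Q$, and (1) gives
$$
\delta_Q=W_G^\top\zeta_G,\qquad \langle\delta_c,h_{c'}\rangle=o_c\cdot\dot o_{c'}\quad(c,c'\in Q).\tag{15}
$$

**Lemma D.1 (Dichotomy).** *Let $G\subset V_k$ be a group, and put $r=\|W_G\|$ and $g=\|\gamma_G\|$.*

**(a)** *If $r$ is bounded, then $g$ is bounded and $\|\delta_G\|\,\|\Pi a_G\|$ is integrable. If also $k<K$, then $\beta_G$ and $o_G$ are bounded.*

**(b)** *If $r\to\infty$, then every $v\in G$ with $\|w_v\|\asymp r$ has $\|z_v\|\asymp r^{e_k}$. Moreover,*
$$
g\asymp r^{e_k+1},\qquad\|\eta_G\|=o(\dot g),\qquad\|\delta_G\|\lesssim\dot g,
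$$
*and every $v\in G$ satisfies $|\beta_v|\lesssim|\gamma_v|+o(g)$ and $\|o_v\|^2=\gamma_v^2+\beta_v^2+O(g)$. In particular, $\|o_G\|\asymp g$.*

*Proof.* By Lemma A.1, every group is of type (a) or (b). We use induction on $k$.

**(a)** For $k\ge2$, all groups in $Q$ have bounded outgoing weights, so they are of type (a). Thus $s_v$ is bounded for $v\in G$, as it also is when $k=1$. By (5), $g$ is bounded.

Next, $\|\zeta_G\|\|z_G\|$ is integrable:

- For $k=1$, this follows from (14).
- In a tree, it is at most $\sum_{c\in Q}\|\delta_c\|\|\Pi a_c\|$.
- In the fully connected case, it is $O(\|\delta_Q\|\|\Pi a_Q\|)$ by A6 and (15).

Furthermore, $\|\eta_G\|\|\Pi a_G\|\lesssim\|\zeta_G\|\|z_G\|$. For a single neuron this is an equality. In the fully connected case it holds because the ratios $|\gamma_v|/s_v$ are bounded above and below. Now (13) shows that $\|\delta_G\|\|\Pi a_G\|$ is integrable.

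Let $k<K$, so that $\delta_v$ is centered. Suppose $|\beta_v|\to\infty$. Since $\sigma'$ is Lipschitz outside $[-1,1]$,
$$
|\dot\beta_v|=\bigl|\langle\delta_v,\sigma'(a_v)-\sigma'(\beta_v)\mathbf 1\rangle\bigr|\lesssim\|\delta_v\|\|\Pi a_v\|.
$$
The right side is integrable, a contradiction. So $\beta_v$ is bounded. Since $\psi$ is Lipschitz, the right side of (3) obeys the same bound, and $o_v$ is bounded too.

**(b)** For $k\ge2$, the induction hypothesis gives $|\gamma_c|\lesssim r$ on $Q$. So for every $k$ the limits $W^*=\lim W_G/r$ and $z_v^*=\lim z_v/r^{e_k}$ are finite, and $w_v^*=0$ implies $z_v^*=0$. We claim that
$$
\|\zeta_G\|\lesssim\dot r,\qquad\text{and}\qquad z_v^*=0\ \Longrightarrow\ w_v^*=0.\tag{16}
$$
For $k=1$, this follows from (14) and (7).

For $k\ge2$, let $Q^*$ be the union of the groups in $Q$ whose outgoing weights have norm of order $r$. It is nonempty, and the columns of $W^*$ outside it vanish. By induction, $\|\delta_c\|\lesssim\dot r$ on $Q^*$. In a tree, $\zeta_G=\delta_c/o_c$ for any $c\in Q^*$. In the fully connected case, $Q^*=Q$ and $\|\zeta_G\|\lesssim\|\delta_Q\|$. This proves the first claim.

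For $c\in Q^*$ and $v\in G$, (15) and the centering of $\delta_c$ give
$$
\langle\delta_c,z_v\rangle=(W_G^\top\dot W_G\,w_v)_c .
$$
Divide by $r^2\dot r$ and use (4). If $z_v^*=0$, we obtain $W^{*\top}W^*w_v^*=0$, and hence $W^*w^*_v=0$. The $v$-th entry of this last vector is $\|w^*_v\|^2$. This proves (16).

By (6), $g\asymp r^{e_k+1}$, so $\dot g\asymp r^{e_k}\dot r$. Recall that $\eta_v=(s_v/\gamma_v)\zeta_v$. If $w_v^*\ne0$, then $\eta_v=O(\dot r/r)$. If $w_v^*=0$, we are in the fully connected case, so $|\gamma_v|\ge\kappa$ and $s_v=o(r^{e_k})$. In both cases $\eta_v=o(\dot g)$. The remaining statements follow from (13) and from integrating (3). ∎

**Step 1: the cube law.** Suppose all groups in $V_K$ were of type (a). Then
$$
\|\xi\|\|\Pi f\|\le\sum_{c\in V_K}\|\delta_c\|\|\Pi a_c\|
$$
would be integrable. By A3, $\|\Pi f\|$ is bounded below, so $\|\xi\|$ would be integrable. Since $\|\dot\theta_K\|\lesssim\|\xi\|(1+\rho_K)$, the block $\theta_K$ would be bounded. But then $\|\xi\|$ is bounded below, a contradiction.

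So some group $G\subset V_K$ is of type (b). For this group,
$$
\mathcal L\asymp\|\xi\|=\|\delta_G\|/\|o_G\|\lesssim\dot g/g\lesssim\dot\rho_K/\rho_K.
$$
The last step applies (4) to $\log g$ and $\log\rho_K$. Thus Lemma A.3 applies.

A group of type (b) above the first layer has an input group of type (b), so every layer contains one. Lemmas D.1 and A.3 now give
$$
\rho_k\asymp\|\gamma_k\|\asymp\|W_k\|^{e_k+1}\asymp\rho_{k-1}^{e_k+1}.
$$
This proves conclusion 1 and shows that each $D_k$ is nonempty. By Lemma D.1 and (6), the limits $\bar\gamma_v$, $\bar z_v$ and $\bar w_v$ vanish together. Surviving neurons have $\bar o_v\ne0$ and nonconstant $\bar a_v$. For $k<K$, the other neurons have $\bar a_v=0$ and $\bar o_v=0$.

**Step 2: activations are monotone in their backward signals.** Let $v\in D_k$. Since $\eta_v=o(\dot\rho_k)$, we have $\alpha_v/\dot\rho_k\to\bar a_v$.

Where $\bar a_{v,i}\ne0$, A1 gives $\sigma'(a_{v,i})\to\sigma_0'(\bar a_{v,i})$. Where $\bar a_{v,i}=0$, we use $|\delta_{v,i}|\le|\alpha_{v,i}|/\lambda$. Hence $\delta_v/\dot\rho_k\to\bar\delta_v:=\sigma_0^{-1}(\bar a_v)$, and
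$$
\bar h_v=\tau(\bar\delta_v),\qquad\text{where }\tau=\sigma_0\circ\sigma_0\text{ is strictly increasing.}\tag{17}
$$

**Step 3: the last layer collapses.** For $c\in D_K$ we have $\bar\delta_c=\bar o_c\bar\xi$. The other neurons of $V_K$ contribute a constant to $\bar f$. So $\bar f_i=\chi(\bar\xi_i)$ for the strictly increasing function
$$
\chi(p)=\text{const}+\sum_{c\in D_K}\bar o_c\,\tau(\bar o_cp).
$$
Suppose $i$ and $j$ have the same label $y$ and $y\bar\xi_i>y\bar\xi_j$. Then $y\bar\xi_i>0$ and $y\bar f_i>y\bar f_j\ge\bar q$, which contradicts Lemma A.3. So $\bar\xi$ is constant on each class, and so is every $\bar a_c$ with $c\in V_K$.

**Step 4: collapse moves down.** Suppose layer $k+1$ has collapsed, where $1\le k<K$. With $\tilde y=\Pi y/\|\Pi y\|$, we then have $\bar z_v=p_v\tilde y$ for all $v\in V_{k+1}$.

Take a group $G\subset V_{k+1}$ whose input set $Q$ meets $D_k$. Let $\bar W$ be the limit of $W_G/\rho_k$, restricted to the columns in $Q\cap D_k$. It is nonzero, so $p=(p_v)_{v\in G}\ne0$.

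Let $b^\perp$ denote a vector $b$ minus its class means. For $c,c'\in Q\cap D_k$, write
$$
\Pi\bar h_c=m_c\tilde y+\bar h_c^\perp,\qquad\bar\delta_c=\nu_c\tilde y+\bar\delta_c^\perp,\qquad N_{cc'}=\langle\bar\delta_c^\perp,\bar h_{c'}^\perp\rangle .
$$
The limit of (15) and the equations $\bar z_v=p_v\tilde y$ give
$$
\bar W^\top\bar W=\nu m^\top+N,\qquad N\bar W^\top=0,\qquad\bar Wm=p.
$$
Therefore $\bar W^\top\bar W\bar W^\top=\nu p^\top$. Since $p\neq 0$, the vector $\nu$ lies in the range of $\bar W^\top$. The range of $N$ then lies in the range of $\bar W^\top$, on which $N$ vanishes. So $N^2=0$, and
$$
0=\operatorname{tr}N=\sum_c\bigl\langle\bar\delta_c^\perp,\tau(\bar\delta_c)^\perp\bigr\rangle .
$$
Each term is a positive combination of the within-class covariances of $\bar\delta_c$ with a strictly increasing function of $\bar\delta_c$. It is therefore positive unless $\bar\delta_c$ is constant on each class. Hence layer $k$ collapses, and downward induction proves conclusion 2.

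Now $N=0$, so $\bar W^\top\bar W=\nu m^\top$ and **every row of $\bar W$ is a multiple of $m$**. In the first layer, $\bar w_v\in E$ and $\bar z_v\propto\Pi y$, so $\bar w_v\propto w_{\rm LS}$. This proves conclusion 3.

**Step 5: test inputs.** For $v\in V_k$ and $x\in\mathbb R^d$,
$$
a_v(x)=\beta_v+\frac{\gamma_v}{s_v}\sum_cw_{vc}\bigl(h_c(x)-\langle h_c,\mathbf 1\rangle\bigr).
$$
By (5), the ratio $\gamma_v/(s_v\rho_{k-1})$ has a finite limit. By (6), this limit is nonzero for $v\in D_k$. Using the cube law and induction on $k$, the functions $a_v(x)/\rho_k$ converge locally uniformly. The limit is constant if $v\notin D_k$. If $v\in D_k$, it is a nonconstant affine function of $\sum_c\bar w_{vc}\bar h_c(x)$, where $\bar h_c(x)=x_c$ for $c\in V_0$.

We claim that every surviving neuron has $\bar h_v(x)=\phi_v(\ell(x))$, with $\phi_v$ piecewise linear and strictly monotone. In the first layer this follows from conclusion 3. Suppose it holds in layer $k<K$. The number $m_c$ has the sign of $\phi_c(1)-\phi_c(-1)$, so each $m_c\phi_c$ is strictly increasing. For $v\in D_{k+1}$, the vector $\bar w_v$ is a nonzero multiple of $m$. Thus $\sum_c\bar w_{vc}\phi_c$ is strictly monotone, which proves the claim in layer $k+1$.

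Finally, $\bar\xi$ is larger on the positive class than on the negative class. By (17), so is $\bar o_c\bar h_c$ for each $c\in D_K$, and hence $\bar o_c\phi_c$ is strictly increasing. Therefore $f(x)/\rho_K^2$ converges to a strictly increasing piecewise linear function of $\ell(x)$. Since $\bar q>0$, this function is negative at $-1$ and positive at $1$. As $\rho_K^2\sim c\log t$, conclusion 4 follows. ∎
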